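# On the Prior Sensitivity of Bayes-Optimal Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayes-optimal strategy minimizes regret on average over its prior. We ask how large its regret can be on one model of prior mass $p$. The classical bound is $M/p$, where $M$ is the minimax regret of the model class. We prove the bound
$$\sqrt{2T/p}+M\,(3+\log(1/p))$$
at horizon $T$. It holds for every prior and every stationary stochastic decision problem with finitely many actions and observed rewards in $[0,1]$, including structured bandits and episodic reinforcement learning. The complexity of the class is thus multiplied only by $\log(1/p)$. The remaining term does not depend on the class, and has the order that Liu and Li found for Thompson Sampling with two actions and two models. Both terms are necessary: for $K$-armed bandits we determine the worst case up to universal constants, for poor and for good priors. We also show that a near-optimal Bayes regret bound does not give such a guarantee, since Information-Directed Sampling can have regret of order $\sqrt T/p$. The upper bounds come from comparing the optimal strategy with a Thompson Sampling over two hypotheses, the true model and all the rest.

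## 1 Introduction

The Bayes-optimal strategy is the ideal that Bayesian bandit algorithms approximate. Gittins indices compute it for independent arms under geometric discounting [5], and meta-learning on tasks drawn from the prior aims at it [13]. Its definition, however, allows it to do badly on models that the prior considers unlikely. This paper determines how badly. We first fix the setting and then review earlier work.

### 1.1 Bayes-Optimal Strategies for Stochastic Bandits

Let $\mathcal A$ be a finite set of actions and $\Theta$ a standard Borel space of models. In round $t$ the agent chooses $I_t\in\mathcal A$ and receives a fresh observation from $\nu_{I_t}(\theta)$, where $\theta$ is the true model. The observation contains a reward in $[0,1]$ and may contain anything else. We assume that the $\nu_a(\theta)$ have jointly measurable densities with respect to one $\sigma$-finite measure, which is automatic for countable $\Theta$. Write $\mu_a(\theta)$ for the mean reward and $\Delta_a(\theta)=\max_b\mu_b(\theta)-\mu_a(\theta)$ for the gap.

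A *$K$-armed bandit* has $|\mathcal A|=K$ and reveals only the reward. Episodic MDPs and POMDPs with finitely many actions and observations are also covered: an action is then a plan for a whole episode, and the observation is the trajectory.

Fix weights $1=\gamma_1\ge\gamma_2\ge\dots\ge0$ with $T=\sum_t\gamma_t<\infty$. The *undiscounted* case is $\gamma_t=\mathbf 1\{t\le T\}$. The frequentist regret and the Bayes regret of a strategy $\pi$ are
$$\mathrm R(\theta,\pi)=\mathbb E^{\theta}\sum_t\gamma_t\Delta_{I_t}(\theta),\qquad \bar{\mathrm R}(P,\pi)=\int \mathrm R(\theta,\pi)\,dP(\theta).$$
Set
$$V(P)=\min_\pi\bar{\mathrm R}(P,\pi),\qquad M=\sup_P V(P).$$
A strategy attaining $V(P)$ is *Bayes-optimal for $P$*. The number $M$ is at most the minimax regret of $\Theta$. For undiscounted $K$-armed bandits, $M\le14\sqrt{KT}$ [4].

### 1.2 Related Work

Liu and Li [12] studied prior sensitivity for Thompson Sampling (TS). With two actions, two models and bounded likelihood ratios, they proved that its worst-case regret has order $\sqrt{T/p}$ for small $p$ and $\sqrt{(1-p)T}$ for large $p$. They asked what happens with many models, and how other algorithms compare. Lattimore [8] characterized the regret trade-offs between arms that some strategy can achieve. That result does not say which trade-off a Bayesian agent makes.

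For Bayes-optimal strategies with arbitrary priors, the best bound we know is Hutter's [6, Lemma 1 and Theorem 4]. If $P(\theta^*)\ge p$, then
$$\mathrm R(\theta^*,\pi)\le V(P)/p\le M/p. \tag{1}$$
Sharper results concern special priors. Lattimore [9] analyzed the finite-horizon Gittins index for Gaussian bandits, and the Bayes-optimal strategy for two Gaussian arms. Citing [12], he raised the finite-time effect of a poorly chosen prior as an open problem. Kaufmann [7] treated Bayesian index policies in exponential families.

Other work compares average performance. Simchowitz et al. [17] bound the effect of a total-variation error in the prior, for algorithms whose action probabilities are Lipschitz in the posterior. Bayes-optimal strategies generally lack that property. Sellke and Valiant [16] show that, for independent arms, TS makes at most twice the optimal expected number of mistakes.

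Our proofs borrow several ideas. The posterior martingale and the use of hitting times come from [12], and the corresponding supermartingale appears in [6]. Bounding regret by information gain is due to Russo and Van Roy [14], and a square-root potential was used for that purpose in [10]. Following the optimal policy of a sampled environment is standard [11]. The analysis of a learner that is run only part of the time follows the pattern of corralling [1].

## 2 Main Results

Throughout, $p\in(0,1)$, logarithms are natural, and $\pi$ is any Bayes-optimal strategy for the prior $P$.

**Theorem 1.** *If $P(\theta^*)\ge p$, then*
$$\mathrm R(\theta^*,\pi)\le\sqrt{\frac{2(1-p)T}{p}}+M\Big(3+\log\frac1p\Big).$$
*More generally, the same bound holds for $\bar{\mathrm R}(Q,\pi)$ whenever $Q$ is a distribution with $P\ge pQ$ and one fixed action is optimal $Q$-almost surely.*

*Remark 1.* The first term does not involve the number of actions, the number of models or the likelihoods. If $M=o(T/\log T)$, the regret is therefore $o(T)$ on every model of prior mass $p\gg1/T$. Proposition 2 shows that the threshold $1/T$ cannot be lowered. The second statement also applies to priors without atoms. For example, it bounds the expected regret given that action $a$ is optimal, with $p$ the prior probability of that event.

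The next result is a problem-dependent version.

**Theorem 2.** *If $P(\theta^*)\ge p$ and $\Delta$ is the smallest positive gap of $\theta^*$, then*
$$\mathrm R(\theta^*,\pi)\le\frac{11\log(1+pT)}{p\,\Delta}+M\Big(4+2\log\frac1p\Big).$$

The unlikely hypothesis may also be a whole subclass within which the agent still has to learn. Call $S\subseteq\Theta$ *$(c,\alpha)$-learnable*, with $0<\alpha<1$, if for every $n\ge1$ some strategy has undiscounted $n$-round regret at most $cn^\alpha$ on all of $S$. A power of $1/p$ then multiplies the complexity of $S$, but not that of $\Theta$.

**Theorem 3.** *If $P\ge pQ$ and $Q$ is a distribution on a $(c,\alpha)$-learnable set, then*
$$\bar{\mathrm R}(Q,\pi)\le\frac{16c}{\alpha(1-\alpha)}\,\frac{T^\alpha}{p^{1-\alpha}}+3\sqrt{\frac Tp}+M\Big(3+\log\frac1p\Big).$$

The same argument handles good priors.

**Corollary 1.** *In the undiscounted case, suppose that $\Theta$ is $(c,\frac12)$-learnable and $P(\theta^*)\ge p\ge\frac12$. Then $V(P)\le(67c+3)\sqrt{(1-p)T}$ and $\mathrm R(\theta^*,\pi)\le2V(P)$.*

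These bounds are tight for bandits. Let $W(K,T,p)$ be the supremum of $\mathrm R(\theta^*,\pi)$ over undiscounted $K$-armed bandits, priors with $P(\theta^*)\ge p$, and Bayes-optimal $\pi$. The symbol $\asymp$ hides universal constants.

**Theorem 4.** *There is a universal $C_0$ such that, for $K\ge2$ and $T\min\{\frac12,1-p\}\ge C_0K$,*
$$W(K,T,p)\asymp\begin{cases}\min\big\{T,\ \sqrt{T/p}+\sqrt{KT}\,\log(1/p)\big\},&p\le\frac12,\\[2pt] \sqrt{K(1-p)T},&p\ge\frac12.\end{cases}$$
*The lower bounds use finitely many models and hold however ties are broken.*

One might expect Theorem 1 to hold for any algorithm with Bayes regret $O(M)$ under every prior. Information-Directed Sampling (IDS) is a counterexample. With three arms, its Bayes regret is $O(\sqrt T)$ under every prior [15].

**Theorem 5.** *For all $T\ge1$ and $p\le1/1200$, there is an undiscounted Bernoulli bandit with three arms, three models and $P(\theta^*)=p$ on which*
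$$\mathrm R(\theta^*,\mathrm{IDS})\ge\min\Big\{\frac T8,\ \frac{\sqrt T}{9600\,p}\Big\}.$$

*Remark 2.* If $\bar{\mathrm R}(P,\pi)\le V(P)+\eta$, Theorems 1–3 remain true with $\eta/p$ added to their bounds.

### 2.1 Comparison to Previous Results

Bound (1) is vacuous once $p\le M/T$. For a class with $M=T^{2/3}$ and a model of mass $T^{-1/3}$, it gives $T$, whereas Theorem 1 gives $O(T^{2/3}\log T)$. For three arms and $p=T^{-1/2}$, the Bayes-optimal strategy has regret $O(T^{3/4})$, while IDS can have linear regret.

For $K=2$, Theorem 4 gives exactly the two rates that [12] obtained for TS on two models. So the ideal Bayesian agent shares the sensitivity found there. With many arms a second effect appears: the agent may keep paying for information that never arrives under the true model. This produces the term $\sqrt{KT}\log(1/p)$.

Hutter's bound holds in a wider setting than ours, and there it cannot be improved. Take two actions and two models, with $P(\theta^*)=p<\frac12$, and let $0<m\le pT$. Action 1 has mean $\frac12$. Action 2 has mean $\frac12+\frac m{2pT}$ under $\theta^*$ and $\frac12-\frac mT$ otherwise. Suppose that nothing is observed, or that the first choice is binding in all rounds. Always playing action 2 shows that $M\le m$. Yet the Bayes-optimal strategy plays action 1 and has regret $m/(2p)$ under $\theta^*$. Observed rewards and stationarity are therefore both needed in Theorem 1.

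## 3 Preliminaries

For a distribution $q$ on $\Theta$, let $V_t(q)$ be the optimal Bayes regret for the weights $\gamma_t,\gamma_{t+1},\dots$. Write $\Delta_a(q)$ and $\mu_a(q)$ for averages over $q$. Let $q^{(a)}$ be the random posterior after drawing $\theta\sim q$ and playing $a$ once. Bellman's equation is
$$V_t(q)=\min_a\big\{\gamma_t\Delta_a(q)+\mathbb EV_{t+1}(q^{(a)})\big\}. \tag{2}$$
Since $\mathcal A$ is finite and the weights are summable, backward induction and a uniform limit give (2) and a measurable optimal strategy; see [3] for background.

**Lemma 1.** *For every action $a$, $\ \mathbb EV_{t+1}(q^{(a)})\le V_{t+1}(q)\le V_t(q)\le M$.*

*Proof.* The first inequality holds because an observation can be ignored. The others hold because gaps are nonnegative and the weights are nonincreasing. ∎

Now write $P=pQ+(1-p)Q^0$. Draw a bit $Z$ with $\mathbb P(Z=1)=p$, and draw $\theta$ from $Q$ if $Z=1$ and from $Q^0$ if $Z=0$. Let $\mathbb P^z$ and $\mathbb E^z$ denote conditioning on $Z=z$.

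Let $\mathcal F_t$ contain the observations before round $t$ and the random choices that the strategy has made so far. These choices do not affect posteriors. Put $w_t=\mathbb P(Z=1\mid\mathcal F_t)$. Let $q_t^z$ be the law of $\theta$ given $\mathcal F_t$ and $Z=z$, defined arbitrarily when $Z=z$ has posterior probability zero. Finally, set
$$d_t(a)=\mu_a(q_t^1)-\mu_a(q_t^0).$$

Given $\mathcal F_t$ and $I_t=a$, let $f^z$ be the density of the next observation under $q_t^z$, and let $f=w_tf^1+(1-w_t)f^0$. Bayes' rule reads $w_{t+1}=w_tf^1/f$. Because the reward is observed and lies in $[0,1]$,
$$\mathrm{TV}(f^1,f^0)\ge|d_t(a)|. \tag{3}$$

**Lemma 2 (Martingale Properties).** *Under any strategy, $w_t$ is a $\mathbb P$-martingale, $w_t/(1-w_t)$ is a $\mathbb P^0$-supermartingale, and $1/w_t$ is a $\mathbb P^1$-supermartingale.*

*Proof.* The first claim is the tower rule. In one round the other two processes are multiplied by $f^1/f^0$ and by $f/f^1$. The respective conditional means are $\int_{f^0>0}f^1\le1$ and $\int_{f^1>0}f\le1$. ∎

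The last claim is the composite form of [12, Lemma 1]. We use Lemma 2 with Ville's inequality: a nonnegative supermartingale started at $x$ reaches $y$ with probability at most $x/y$.

**Lemma 3.** *Let $\varphi_t=\sqrt{w_t(1-w_t)}$ and $\psi_t=\log(1+Tw_t)$. Both are nonnegative $\mathbb P$-supermartingales. Moreover:*

**(a)** $\ \mathbb E[\varphi_t-\varphi_{t+1}\mid\mathcal F_t,I_t=a]\ge\frac12\varphi_t\,d_t(a)^2$.

**(b)** *If $1/T\le w_t\le\frac12$, then* $\ \mathbb E[\psi_t-\psi_{t+1}\mid\mathcal F_t,I_t=a]\ge\frac18d_t(a)^2$.

*Proof.* Both processes are concave functions of $w_t$, which gives the first assertion.

For (a), the conditional mean of $\varphi_{t+1}$ is $\varphi_t\int\sqrt{f^1f^0}$. Le Cam's inequality gives $\int\sqrt{f^1f^0}\le\sqrt{1-\mathrm{TV}^2}\le1-\mathrm{TV}^2/2$. Now apply (3).

For (b), let $\kappa=Tw_t/(1+Tw_t)\ge\frac12$. The expected decrease equals $\mathrm{KL}\big(f,\,(1-\kappa)f+\kappa f^1\big)$. By Pinsker's inequality and (3), this is at least $2\kappa^2(1-w_t)^2d_t(a)^2$. ∎

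## 4 Upper Bounds

We never examine the actions of the optimal strategy. Since $V(P)=p\bar{\mathrm R}(Q,\pi)+(1-p)\bar{\mathrm R}(Q^0,\pi)$ and $\bar{\mathrm R}(Q^0,\pi)\ge V(Q^0)$, we have
$$p\,\bar{\mathrm R}(Q,\pi)\le V(P)-(1-p)V(Q^0). \tag{4}$$
For an $\eta$-optimal strategy the right side increases by $\eta$, which explains Remark 2.

It remains to bound $V(P)$ by $(1-p)V(Q^0)$ plus a small error. The coefficient of $V(Q^0)$ must be exactly $1-p$, because any excess is divided by $p$. We achieve this with the following strategy.

**The comparison strategy.** Let $\tau=\inf\{t:w_t\ge\frac12\}$. In each round $t<\tau$:

1. Let $b_t$ be a minimizer in (2) for $q_t^0$. This is the Bayes-optimal action of an agent who has seen all the data and is sure that $Z=0$.
2. Let $a_t$ be an $\mathcal F_t$-measurable *proposal*, to be specified in each application.
3. Toss a coin $\xi_t\sim\mathrm{Bern}(w_t)$. Play $a_t$ if $\xi_t=1$ and $b_t$ otherwise.

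From round $\tau$ on, act optimally for the full posterior. The coin $\xi_t$ belongs to $\mathcal F_{t+1}$. All expectations in this section refer to this strategy. Define
$$D_t=d_t(a_t)-d_t(b_t),\qquad \Lambda=\mathbb E^1\sum_{t<\tau}\gamma_t\Delta_{a_t}(\theta),\qquad \Xi=\mathbb E\sum_{t<\tau}\gamma_t\varphi_t^2D_t .$$

The first step shows that interruptions cost the agent of step 1 very little. This is where the logarithm arises.

**Lemma 4.** *For any choice of proposals,*
$$\mathbb E\sum_{t<\tau}\gamma_t(1-w_t)^2\Delta_{b_t}(q_t^0)\le(1-p)V(Q^0), \tag{5}$$
$$\mathbb E\sum_{t<\tau}\gamma_tw_t(1-w_t)\Delta_{b_t}(q_t^0)\le pM\Big(1+\log\frac1p\Big). \tag{6}$$

*Proof.* Put $U_t=V_t(q_t^0)$, $o_t=w_t/(1-w_t)$ and
$$c_t=\mathbf 1\{t<\tau\}\,\gamma_t(1-w_t)\Delta_{b_t}(q_t^0).$$
For nonnegative $\mathcal F_t$-measurable $X$ we have $\mathbb E[(1-w_t)X]=(1-p)\mathbb E^0X$. So the left sides of (5) and (6) equal $(1-p)\mathbb E^0\sum_tc_t$ and $(1-p)\mathbb E^0\sum_tc_to_t$.

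Work under $\mathbb P^0$. If $t<\tau$ and $\xi_t=0$, then by (2) the process $U_t$ decreases in expectation by $\gamma_t\Delta_{b_t}(q_t^0)$. In every other case it does not increase in expectation, by Lemma 1. Hence $\mathbb E^0[U_{t+1}\mid\mathcal F_t]\le U_t-c_t$, and for every $s$,
$$\mathbb E^0\Big[\sum_{t\ge s}c_t\,\Big|\,\mathcal F_s\Big]\le U_s\le M. \tag{7}$$
Taking $s=1$ gives (5), since $U_1=V(Q^0)$.

For (6), let $\lambda=p/(1-p)$ and $\sigma_u=\inf\{t:o_t>u\}$. Lemma 2 gives $\mathbb P^0(\sigma_u<\infty)\le\min\{1,\lambda/u\}$. Before time $\tau$ we have $o_t<1$, so $o_t=\int_0^1\mathbf 1\{o_t>u\}\,du$. Applying (7) on each event $\{\sigma_u=s\}$ yields
$$\mathbb E^0\sum_tc_to_t\le\int_0^1\mathbb E^0\sum_{t\ge\sigma_u}c_t\,du\le M\int_0^1\min\Big\{1,\frac\lambda u\Big\}du\le M\lambda\Big(1+\log\frac1p\Big).$$
Multiplying by $1-p$ finishes the proof. ∎

**Proposition 1.** *For any choice of proposals,*
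$$V(P)\le(1-p)V(Q^0)+p\Lambda+\Xi+pM\Big(3+\log\frac1p\Big),\qquad\text{and}\qquad\Xi\le\sqrt{2p(1-p)T}.$$

*Proof.* **Step One: the regret of a single round.** Fix $t<\tau$, drop the index $t$, and write $\Delta^z_a=\Delta_a(q^z)$. Given $\mathcal F_t$, the bits $Z$ and $\xi$ are independent with mean $w$. So the conditional expected gap of the action played is
$$r=w^2\Delta_a^1+w(1-w)(\Delta_b^1+\Delta_a^0)+(1-w)^2\Delta_b^0 .$$
The optimal rewards cancel in a difference of gaps, so
$$D=(\Delta_b^1-\Delta_a^1)+(\Delta_a^0-\Delta_b^0). \tag{8}$$
Consequently $r=w\Delta_a^1+(1-w)\Delta_b^0+\varphi^2D$.

**Step Two: summation.** Multiply by $\gamma_t$, sum over $t<\tau$ and take expectations. The first term gives $p\Lambda$ and the third gives $\Xi$. The second is the sum of the left sides of (5) and (6). By Lemma 2, $\mathbb P(\tau<\infty)\le2p$, so the rounds from $\tau$ on contribute at most $2pM$. This proves the first inequality.

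**Step Three: bounding $\Xi$.** A second moment is at least the variance, so
$$w_td_t(a_t)^2+(1-w_t)d_t(b_t)^2\ge\varphi_t^2D_t^2. \tag{9}$$
Summing Lemma 3(a) therefore gives $\mathbb E\sum_{t<\tau}\varphi_t^3D_t^2\le2\varphi_1$. Also $\mathbb E\varphi_t\le\varphi_1$ and $\sum_t\gamma_t^2\le T$. By the Cauchy–Schwarz inequality,
$$\Xi\le\Big(\sum_t\gamma_t^2\,\mathbb E\varphi_t\Big)^{1/2}\Big(\mathbb E\sum_{t<\tau}\varphi_t^3D_t^2\Big)^{1/2}\le\sqrt{2T}\,\varphi_1 .\qquad∎$$

*Proof (of Theorem 1).* Always propose the action that is optimal $Q$-almost surely, so that $\Lambda=0$. Combine Proposition 1 with (4). The first statement is the case $Q=\delta_{\theta^*}$. ∎

*Proof (of Theorem 2).* Let $Q=\delta_{\theta^*}$. Propose $a_t=b_t$ if $b_t$ is optimal for $\theta^*$, and otherwise propose an optimal action of $\theta^*$. Again $\Lambda=0$. We claim that
$$D_t\le\Delta_{b_t}(q_t^0)+D_t^2/\Delta. \tag{10}$$
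If $a_t=b_t$, then $D_t=0$. Otherwise (8) gives $\Delta-D_t\le\Delta_{b_t}(q_t^0)$, and so
$$D_t-\frac{D_t^2}{\Delta}=\frac{D_t}{\Delta}(\Delta-D_t)\le\max\{0,\Delta-D_t\}\le\Delta_{b_t}(q_t^0).$$

Since $D_t\le2$ and $\mathbb Ew_t=p$, the rounds with $w_t<1/T$ contribute at most $2\min\{1,pT\}\le3\log(1+pT)$ to $\Xi$. For the other rounds, Lemma 3(b) and (9) give
$$\mathbb E\sum_{t<\tau}\mathbf 1\{w_t\ge1/T\}\,\varphi_t^2D_t^2\le8\log(1+pT).$$
Using (10), (6) and $\Delta\le1$, we get $\Xi\le pM(1+\log\frac1p)+11\log(1+pT)/\Delta$. Insert this in Proposition 1 and apply (4). ∎

*Proof (of Theorem 3).* By Proposition 1 and (4), it suffices to find proposals with
$$\Lambda\le\frac{16c}{\alpha(1-\alpha)}T^\alpha p^{\alpha-1}+\sqrt{T/p}. \tag{11}$$
For $1\le j\le\log_2T$, say that a round $t<\tau$ has *level* $j$ if $2^{-j-1}<w_t\le2^{-j}$. Let $n_j=\lceil2^{-j}T\rceil\le2^{1-j}T$.

Each level has its own learner, which performs successive runs of the $n_j$-round strategy from the definition of learnability. It supplies $a_t$ in the rounds of its level. It receives the observation and advances only when $\xi_t=1$. A run *starts*, with fresh randomness, when it is first asked for a proposal. In rounds with no level, the proposal is arbitrary.

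By Lemma 2, $\mathbb P^1(\exists t:w_t\le u)\le u/p$. A round with no level has $w_t<1/T$. Such rounds thus contribute at most $\min\{T,1/p\}\le\sqrt{T/p}$ to $\Lambda$.

Fix $j$ and put $\beta_j=\min\{1,2^{-j}/p\}$. Given $\theta$ and the past, the executed steps of a run form an initial segment of an ordinary run, because each coin is tossed before the observation is drawn. Gaps are nonnegative and the weights do not increase. So the executed steps of a run starting at time $s$ have conditional expected weighted regret at most $\gamma_scn_j^\alpha$.

Every run but the first follows a completed run of $n_j$ executed steps. Hence
$$\mathbb E^1\sum_{\text{runs}}\gamma_{\text{start}}\le\beta_j+\frac1{n_j}\,\mathbb E^1\!\!\sum_{t\text{ of level }j}\!\!\gamma_t\xi_t\le\beta_j+\frac{2^{-j}T\beta_j}{n_j}\le2\beta_j .$$
Given $\mathcal F_t$, $Z$ and $\theta$, a proposal of level $j$ is executed with probability at least $2^{-j-1}$. Level $j$ therefore contributes at most
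$$2^{j+1}\cdot2\beta_j\cdot cn_j^\alpha\le8cT^\alpha\,2^{-j\alpha}\min\{2^j,1/p\}$$
to $\Lambda$. Split the sum over $j$ at $2^j=1/p$, and use $1-2^{-x}\ge x/2$ for $x\in[0,1]$:
$$\sum_j2^{-j\alpha}\min\{2^j,1/p\}\le\frac{p^{\alpha-1}}{1-2^{\alpha-1}}+\frac{p^{\alpha-1}}{1-2^{-\alpha}}\le\frac{2p^{\alpha-1}}{\alpha(1-\alpha)}.$$
This proves (11). ∎

*Proof (of Corollary 1).* Exchange the roles of the two hypotheses. Take $Q^0=\delta_{\theta^*}$, and let $Q$ be the remaining part of the prior, with weight $\varepsilon=1-p$. Then $V(Q^0)=0$ and $M\le c\sqrt T$. Proposition 1 and (11) give
$$V(P)\le(64c+3)\sqrt{\varepsilon T}+c\sqrt T\,\varepsilon\big(3+\log(1/\varepsilon)\big).$$
Now use $\sqrt\varepsilon\,(3+\log(1/\varepsilon))\le3$. The last claim is (1). ∎

## 5 Lower Bounds

This section concerns undiscounted bandits. Let $N_a$ be the total number of pulls of arm $a$, and let $\mathbb P^*$ and $\mathbb E^*$ refer to the model $\theta^*$. For $0<\delta\le\frac14$ we have
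$$\mathrm{KL}\big(\mathrm{Bern}(\tfrac12\pm\delta),\mathrm{Bern}(\tfrac12\mp\delta)\big)=2\delta\log\frac{1+2\delta}{1-2\delta}\le9\delta^2. \tag{12}$$
The first two constructions adapt those of [12] and [8].

**Proposition 2.** *If $K\ge2$ and $p\le\frac14$, then $W(K,T,p)\ge\min\{T/8,\sqrt{T/(108p)}\}$.*

*Proof.* Let $\delta=\min\{\frac14,(27pT)^{-1/2}\}$. Arm 1 is $\mathrm{Bern}(\frac12+\delta)$ under $\theta^*$, and $\mathrm{Bern}(\frac12-\delta)$ under a second model $\theta'$ of mass $1-p$. All other arms are $\mathrm{Bern}(\frac12)$. Put $y=\mathbb E^*N_1/T$ and $x=\mathbb E^{\theta'}N_1/T$.

Comparing $\pi$ with the strategy that never pulls arm 1 gives $(1-p)x\le py$. Thus $x\le\frac43py\le y/3$. By Pinsker's inequality, the chain rule and (12),
$$\tfrac49y^2\le(y-x)^2\le\tfrac92\delta^2Tx\le6p\delta^2Ty .$$
Hence $y\le\frac12$, and $\mathrm R(\theta^*,\pi)=\delta T(1-y)\ge\delta T/2$. ∎

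**Proposition 3.** *If $K\ge2$, $p\ge\frac12$ and $(1-p)T\ge C_0K$, then $W(K,T,p)=\Omega(\sqrt{K(1-p)T})$.*

*Proof.* Every $K$-armed class is $(49\sqrt K,\frac12)$-learnable [2]. With $\varepsilon=1-p$, Corollary 1 gives $V(P)\le C_1\sqrt{K\varepsilon T}$ for a universal $C_1$. Let $k=K-1$ and $\delta=8C_1\sqrt{K/(\varepsilon T)}$, which is at most $\frac14$ when $C_0$ is large.

Under $\theta^*$, arm 0 is $\mathrm{Bern}(\frac12)$ and arms $1,\dots,k$ are $\mathrm{Bern}(\frac12-\delta)$. The model $\theta_i$, of mass $\varepsilon/k$, changes arm $i$ to $\mathrm{Bern}(\frac12+\delta)$.

Both $\mathrm R(\theta^*,\pi)$ and $\frac1k\sum_i\mathrm R(\theta_i,\pi)$ are at most $V(P)/\varepsilon\le\delta T/8$. By Markov's inequality, $\mathbb P^*(N_i>T/2)\le\frac14$ for each $i\ge1$, while $\frac1k\sum_i\mathbb P^{\theta_i}(N_i>T/2)\ge\frac34$. Pinsker's and Jensen's inequalities and (12) yield
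$$\frac14\le\frac{9\delta^2}{2k}\sum_{i=1}^k\mathbb E^*N_i=\frac{9\delta}{2k}\,\mathrm R(\theta^*,\pi).$$
Thus $\mathrm R(\theta^*,\pi)\ge k/(18\delta)$, as required. ∎

The third construction has a costly arm that occasionally reveals the model, but never does so under $\theta^*$. The work lies in showing that ordinary exploration cannot replace this arm.

**Proposition 4.** *If $K\ge7$, $p\le e^{-17}$ and $T\ge C_0K$, then $W(K,T,p)=\Omega(\min\{T,\sqrt{KT}\log(1/p)\})$.*

*Proof.* Let $k=K-1$, $\delta=\sqrt{k/(18T)}$ and $\rho=54/(\delta T)$. For large $C_0$ we have $\delta\le\frac14$ and $\rho\le\frac12$. The models are as follows.

- Under $\theta^*$, of mass $p$, arms $1,\dots,k$ are $\mathrm{Bern}(\frac12)$ and arm 0 pays zero.
- Under $\theta_i$, of mass $(1-p)/k$, arm $i$ becomes $\mathrm{Bern}(\frac12+\delta)$. Arm 0 pays zero with probability $1-\rho$. Otherwise it pays $\frac14\pm\frac i{4K}$ with a fair sign, which reveals $i$.

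Let $Q^0$ be uniform on the $\theta_i$. Under each $\theta_i$, arm 0 has gap $g=\frac12+\delta-\frac\rho4\in[\frac14,\frac34]$. The expected cost of pulling it until it reveals the model is $A=g/\rho$, and
$$72A\le\delta T\le216A .$$

**Step One: a potential.** Let $L_{i,t}$ be the likelihood ratio of $\theta_i$ to $\theta^*$ for the rewards of arm $i$ before round $t$. Let $s_t=(1-\rho)^n$, where $n$ counts the pulls of arm 0 before round $t$. On histories with no revelation, the full likelihood ratio is $s_tL_{i,t}$.

Define $h(x)=1+x$ for $x\le0$ and $h(x)=2-e^{-x}$ for $x\ge0$. Then $0\le h'\le1$, the derivative $h'$ is 1-Lipschitz, and
$$h(\log L)\le\min\{2,\ L,\ eL-1\}. \tag{13}$$
Set $F_t=\frac1k\sum_{i=1}^kh(\log L_{i,t})$, so that $F_1=1$.

Under $\theta^*$, a pull of arm $i\ge1$ adds $\zeta=\log(1\pm2\delta)$ to $\log L_{i,t}$, with a fair sign. Here $|\mathbb E^*\zeta|\le3\delta^2$ and $\mathbb E^*\zeta^2\le6\delta^2$. By Taylor's formula, such a pull lowers $F_t$ in expectation by at most $6\delta^2/k=1/(3T)$.

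Let $\sigma$ be the smaller of $T+1$ and the first time that $F_t\le0$. Let $G=\{F_\sigma>0\}$; on this event $\sigma=T+1$. Since $\frac23\le\mathbb E^*F_\sigma\le2\mathbb P^*(G)$, we have $\mathbb P^*(G)\ge\frac13$. Summing the expected decrements of $s_tF_t$ gives
$$1-2\,\mathbb E^*[s_{T+1}\mathbf 1_G]\le\mathbb E^*\sum_{t<\sigma}s_t\Big(\rho F_t\mathbf 1\{I_t=0\}+\frac{\mathbf 1\{I_t\ne0\}}{3T}\Big). \tag{14}$$

**Step Two: the cost of giving up on arm 0.** Let $t<\sigma$. By (13), $\frac1k\sum_jL_{j,t}\ge F_t$. For each $i$ we also have $\sum_{j\ne i}h(\log L_{j,t})>-2$, so (13) gives
$$\frac1k\sum_{j\ne i}L_{j,t}\ge\frac{k-3}{ek}\ge\frac16 .$$
Counting only the regret incurred before $\sigma$ and before any revelation,
$$\bar{\mathrm R}(Q^0,\pi)\ge\mathbb E^*\sum_{t<\sigma}s_t\Big(A\rho F_t\mathbf 1\{I_t=0\}+\frac\delta6\mathbf 1\{I_t\ne0\}\Big).$$
Now use (14), the inequality $\frac\delta6-\frac A{3T}\ge\frac{6A}T$, and $s_t\ge s_{T+1}$:
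$$\begin{aligned}\frac{\bar{\mathrm R}(Q^0,\pi)}A&\ge1+\mathbb E^*\Big[\mathbf 1_G\,s_{T+1}\Big(4-\frac{6N_0}T\Big)\Big]\\&\ge1+\mathbb E^*\big[\mathbf 1_G\mathbf 1\{N_0\le T/2\}(1-\rho)^{N_0}\big]-2e^{-\rho T/2}.\end{aligned} \tag{15}$$

**Step Three: optimality.** Let $m=\lfloor\min\{T/2,\ \rho^{-1}\log(1/p)\}\rfloor$ and $u=\rho m$. Then $u\ge16$, $p\le e^{-u}$ and $u\le\rho T/2$.

Consider the strategy that pulls arm 0 until it reveals the model, but at most $m$ times. It then plays the revealed arm, or arm 1 if nothing was revealed. Its regret is at most $A+e^{-u}\delta T$ under $Q^0$, and equals $m/2\le2Au$ under $\theta^*$. Since $\pi$ is Bayes-optimal and $p/(1-p)\le2e^{-u}$,
$$\bar{\mathrm R}(Q^0,\pi)/A\le1+(216+4u)e^{-u}.$$
Compare this with (15), using $(1-\rho)^{m/4}\ge e^{-u/2}$:
$$\mathbb P^*(G,\ N_0\le m/4)\le(218+4u)e^{-u/2}\le\tfrac16 .$$
Thus $\mathbb P^*(N_0>m/4)\ge\frac16$, and $\mathrm R(\theta^*,\pi)=\frac12\mathbb E^*N_0\ge m/48$. Finally, $\rho^{-1}\asymp\sqrt{KT}$. ∎

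*Proof (of Theorem 4).* The upper bounds follow from $\mathrm R\le T$, from Theorem 1 with $M\le14\sqrt{KT}$, and from Corollary 1 with $c=49\sqrt K$.

Proposition 3 is the lower bound for $p\ge\frac12$. Since $W$ is nonincreasing in $p$, it also gives $W=\Omega(\sqrt{KT})$ for all $p\le\frac12$. This suffices when $p>e^{-17}$.

For $p\le e^{-17}$ and $K\ge7$, combine Propositions 2 and 4. For $K<7$, Proposition 2 alone suffices, because then $\sqrt{KT}\log(1/p)=O(\sqrt{T/p})$. ∎

*Proof (of Theorem 5).* Let $r_a$ be the posterior expected gap of arm $a$, and let $g_a$ be the posterior mutual information between its reward and the optimal arm. IDS plays a distribution $x$ minimizing $\langle x,r\rangle^2/\langle x,g\rangle$. With three arms, the minimum $\Psi$ is at most $3/2$ [15].

Put $\delta=1/(24\sqrt T)$ and $\Delta=\min\{\frac14,\delta/(200p)\}$, so that $\Delta\ge6\delta$. The three models have mean vectors
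$$\theta^*:\ \tfrac12+(\delta,-\delta,\Delta),\qquad\theta_1:\ \tfrac12+(\delta,-\delta,-\Delta),\qquad\theta_2:\ \tfrac12+(-\delta,\delta,-\Delta),$$
and masses $p$, $\frac{1-p}2$ and $\frac{1-p}2$.

The likelihood ratio $L_t$ of $\theta_2$ to $\theta_1$ is a $\mathbb P^*$-martingale with $\mathbb E^*L_{T+1}^2\le(1+17\delta^2)^T\le1.03$. By Kolmogorov's inequality, it stays in $[\frac12,\frac32]$ with probability at least $0.88$. We show that arm 3 is almost surely never pulled on this event.

Suppose that arm 3 has not been pulled before round $t$, and that $L_t\in[\frac12,\frac32]$. Then $\theta^*$ has posterior mass at most $2p$, and each other model has mass at least $\frac14$. Hence
$$\delta/2\le r_1,r_2\le3\delta\le\Delta/2\le r_3 .$$
Mutual information is at most the average divergence from any fixed distribution. Taking that distribution to be $\mathrm{Bern}(\frac12-\Delta)$ and using (12), we get $g_3\le18p\Delta^2$.

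The function $y\mapsto\langle y,r\rangle^2-\Psi\langle y,g\rangle$ is nonnegative on the simplex and vanishes at $x$. If $x_3>0$, the direction $x-e_3$ is feasible, so the derivative in that direction is nonnegative. With $\bar r=\langle x,r\rangle\le r_3$, this says
$$\Psi g_3\ge2\bar rr_3-\bar r^2\ge\bar rr_3\ge\delta\Delta/4 .$$
But $\Psi g_3\le27p\Delta^2<\delta\Delta/4$. Therefore $x_3=0$.

The regret under $\theta^*$ is thus at least $0.88(\Delta-\delta)T\ge\Delta T/2$. ∎

## 6 Conclusions

In the worst case, a Bayes-optimal agent pays for a poor prior in two separate ways. It may decline to test an unlikely hypothesis, which costs order $\sqrt{T/p}$ whatever the model class. It may also pay the cost of learning the wrong hypotheses about $\log(1/p)$ times over. Theorem 1 shows that these two costs account for all of its regret, and Theorem 4 shows that both occur in ordinary bandits.

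Three questions remain. We have not determined the best constant in front of $\sqrt{T/p}$, nor whether two models attain it. We do not know whether the factor $\log(1+pT)$ in Theorem 2 is necessary. Finally, our comparison strategy relies on being able to interrupt another strategy for a single round. Section 2.1 shows that the result fails with irreversible actions, which leaves open the case of communicating MDPs without resets.
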